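# Divergence of the Arnoldi method for the square root and logarithm of a normal matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest FOM residual norm up to step $k$ is within a factor $\sqrt{k+1}$ of optimal, and the Arnoldi method for matrix functions has been conjectured to behave similarly. We show that it does not for the square root, the inverse square root and the logarithm, even for normal matrices with eigenvalues in a fixed compact set disjoint from the branch cut. For arbitrarily large $n$, we construct a real normal matrix of order $n$ and a vector for which the best Krylov approximation converges geometrically, uniformly in $n$. In exact arithmetic, the Arnoldi error nevertheless exceeds arbitrary prescribed values at every step from $2$ to $n-5$. The examples are finely tuned, and their numerical range meets the cut. We also show that there are no such examples with a real orthogonal matrix and a real vector.

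**Key words.** Arnoldi method, matrix functions, full orthogonalization method, normal matrices

**AMS subject classifications.** 65F60, 65F10, 42C05

## 1. Introduction

The Arnoldi method approximates $f(A)b$ from the Krylov subspace $\mathcal K_j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$. Let $\|b\|_2=1$, let $Q_j$ be the Arnoldi basis of $\mathcal K_j$, and put $H_j=Q_j^*AQ_j$. The iterates are $f_0=0$ and $f_j=Q_jf(H_j)e_1$, with $f_j=f(A)b$ once the subspace is invariant. We work in exact arithmetic and compare
$$
\mathrm{err}_j=\|f(A)b-f_j\|_2,\qquad \mathrm{opt}_k=\min_{x\in\mathcal K_k}\|f(A)b-x\|_2 .
$$

For $f(z)=1/z$ this is the full orthogonalization method (FOM). Chen and Meurant [7] proved that the FOM and GMRES residuals satisfy
$$
\min_{0\le j\le k}\|r_j^{\mathrm F}\|_2\le\sqrt{k+1}\,\|r_k^{\mathrm G}\|_2. \tag{1.1}
$$
They observed that for other functions, too, the Arnoldi error seems to follow the optimal error overall, and they knew of no exception. The inverse square root and the logarithm are among the functions they discuss. The survey [5] records the extension of (1.1) to matrix functions as a conjecture. We show that it fails for these functions, even for normal matrices.

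We use three standard facts.

* We have $f_j=p(A)b$, where $p$ has degree less than $j$ and interpolates $f$, in the Hermite sense, at the *Ritz values*, the eigenvalues of $H_j$ [12].
* Let $A$ be normal and let $\mu$ be the spectral measure of $(A,b)$, so that $\|p(A)b\|_2$ is the $L^2(\mu)$ norm $\|p\|_\mu$. Then $\pi_j(z)=\det(zI-H_j)$ is the monic polynomial of degree $j$ with least norm, that is, the monic orthogonal polynomial of $\mu$.
* If $f$ is analytic near a compact set with connected complement, then its best uniform polynomial approximations on that set converge geometrically (Walsh's theorem [15]).

Every boundedly supported discrete probability measure that is invariant under conjugation and has no real atoms comes from a real normal $A$ and a real $b$. A pair of atoms $x\pm\mathrm iy$, each of mass $w$, corresponds to a diagonal block $\left[\begin{smallmatrix}x&y\\-y&x\end{smallmatrix}\right]$ of $A$ and a block $(\sqrt{2w},0)^{\mathsf T}$ of $b$. It therefore suffices to construct measures.

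## 2. Lower bounds

Let $U$ be an open disc centered on the real axis. We say that $f$ *has a jump in $U$* if it is analytic in $U\setminus\mathbb R$ and, for some $\gamma>0$,
$$
|f(z)-f(\bar z)|\ge\gamma\qquad(z\in U\setminus\mathbb R).
$$
The principal branches of $z^{1/2}$, $z^{-1/2}$ and $\log z$ have a jump in $\{|z+1|<1/2\}$. In our main result, order $n=\infty$ means a bounded operator on $\ell^2$.

**Theorem 2.1.** *Let $f$ have a jump in $U$. There are a compact set $E\subset U\setminus\mathbb R$, consisting of two rectangles, and constants $c,C>0$ and $\rho\in(0,1)$ with the following property. For any positive numbers $M_2,M_3,\dots$ and any $n\in\{12,18,24,\dots\}\cup\{\infty\}$, there are a real normal $A$ of order $n$ with spectrum in $E$ and a real unit vector $b$ such that*
$$
\mathrm{opt}_k\le C\rho^k\quad(k\ge0),\qquad \mathrm{err}_0,\mathrm{err}_1\ge c,\qquad \mathrm{err}_j\ge M_j\quad(2\le j\le n-5).
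$$
*These bounds hold whatever values are assigned to $f$ and its derivatives at real Ritz values. If $n$ is finite, they also hold for $A+\mathrm i\delta I$ for all sufficiently small $\delta>0$, and this normal matrix has no real Ritz value at any step.*

Taking $M_j=1$ and letting $n\to\infty$ rules out every inequality of the form
$$
\min_{j\le L(k)}\mathrm{err}_j\le C(k)\,\mathrm{opt}_k
$$
with subexponential $C(k)$. This is so however many steps $L(k)$ are allowed, and even if $C(k)$ and $L(k)$ depend on $f$ and $E$. The case $n=\infty$ gives a single problem on which the iterates tend to infinity as fast as we please.

The divergence is caused by two Ritz values that almost touch across the cut. The next theorem, proved in Section 3, says that this can happen at every step while the spectrum stays away from the cut.

**Theorem 2.2.** *There are positive constants $\eta_0,\varepsilon_0,c_2,c_3,\dots$ with the following property. Let $1\le K\le\infty$ and let $\varepsilon_j\in(0,\varepsilon_0]$ for $j\ge2$. Then there is a conjugation-invariant probability measure $\mu$ on $6K+6$ interior points of*
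$$
E_0=\{z:\ |\operatorname{Re}z|\le3,\ \eta_0\le|\operatorname{Im}z|\le1\}
$$
*such that, for $2\le j\le 6K+1$:*

1. *$\pi_j$ has zeros $\theta_j,\bar\theta_j$ with $|\theta_j|\le3$ and $|\theta_j-\bar\theta_j|=\varepsilon_j$;*
2. *$\mu$ has $j$ atoms whose masses and mutual distances are all at least $c_j$.*

*Proof of Theorem 2.1.* After a real affine change of variable, $U=\{|z|<4\}$. Take $E=E_0$ and $n=6K+6$, and let $(A,b)$ realize the measure of Theorem 2.2. All Ritz values lie in the convex hull of $E$, hence in $U$. The bound on $\mathrm{opt}_k$ is Walsh's theorem.

By part 2 and Lagrange interpolation, there are constants $C_j$, independent of $K$ and of the sequence $(\varepsilon_j)$, such that
$$
\max_{|z|\le3}|p'(z)|\le C_j\|p\|_\mu\qquad(\deg p<j).
$$
If $f_j=p(A)b$, then $|p(\theta_j)-p(\bar\theta_j)|\ge\gamma$. Hence
$$
\mathrm{err}_j\ge\|p\|_\mu-\max_E|f|\ge\frac{\gamma}{C_j\varepsilon_j}-\max_E|f|.
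$$
Choose $\varepsilon_j$ so small that this is at least $M_j$ even with $\gamma/2$ in place of $\gamma$.

By part 2 there are also atoms $y,\bar y$ of mass at least $c_2$. Every constant differs from one of $f(y),f(\bar y)$ by at least $\gamma/2$. Thus $\mathrm{err}_0,\mathrm{err}_1\ge\mathrm{opt}_1\ge\gamma\sqrt{c_2}/2$, and we take $c=\gamma\sqrt{c_2}/4$.

Finally, let $n$ be finite. Adding $\mathrm i\delta I$ shifts the finitely many eigenvalues and Ritz values by $\mathrm i\delta$. For small $\delta>0$ the spectrum remains in $E$ and no Ritz value is real. By continuity, the values of $f$ at each shifted pair used above still differ by at least $\gamma/2$. The same estimates then apply to $p(z+\mathrm i\delta)$. ∎

Could the example be symmetric or orthogonal? A symmetric matrix with no eigenvalue in $(-\infty,0]$ is positive definite, so its numerical range avoids the cut. The numerical range of an orthogonal matrix can meet the cut, but such a matrix cannot serve either.

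To show this, we recall the Szegő recursion [13, §1.5]. For a conjugation-invariant probability measure on the unit circle, the monic orthogonal polynomials satisfy
$$
\Phi_{m+1}=z\Phi_m+a_m\Phi_m^*,\qquad \Phi_m^*(z)=z^m\Phi_m(1/z),\qquad \|\Phi_{m+1}\|^2=(1-a_m^2)\|\Phi_m\|^2. \tag{2.1}
$$
Here $a_m\in(-1,1)$ as long as the support has more than $m+1$ points.

**Theorem 2.3.** *Let $f$ be analytic in $\mathbb C\setminus(-\infty,0]$ and let $0<d\le1$. There are $\ell$, $C$ and $\rho<1$, depending only on $f$ and $d$, such that*
$$
\min_{k<j\le k+\ell}\mathrm{err}_j\le C\rho^k\qquad(k\ge0)
$$
*for every real unit vector $b$ and every real orthogonal $A$ whose eigenvalues satisfy $|\lambda+1|\ge d$. Undefined iterates are omitted from the minimum.*

*Proof.* Change the sign of the variable, so that the cut is $[0,\infty)$ and $|\lambda-1|\ge d$. We may assume that the process has not terminated by step $k+\ell$.

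Put $S_j=\sum_{i<j}\operatorname{artanh}a_i$. By (2.1), the $j$th orthonormal polynomial has the value $e^{S_j}$ at $1$. Hence $\Lambda_j=\sum_{i\le j}e^{2S_i}$ is the reciprocal of $\min\{\|p\|_\mu^2:\deg p\le j,\ p(1)=1\}$. Multiplying a minimizer by $(1+z)/2$ gives $\Lambda_{j-1}\le(1-d^2/4)\Lambda_j$. For a suitable $\ell=\ell(d)$, it follows that
$$
e^{2S_{k+\ell}}\ge\tfrac{d^2}4\,(1-\tfrac{d^2}4)^{-\ell}\Lambda_k\ge e^2\max_{i\le k}e^{2S_i}.
$$
The running maximum of $(S_i)$ thus rises by at least $1$ in $\ell$ steps. So some $j\in(k,k+\ell]$ has $S_j-\max_{i<j}S_i\ge1/\ell$.

Fix $0\le x<1$ and put $B_i=\Phi_i(x)/\Phi_i^*(x)$. With $\operatorname{artanh}B_0=+\infty$, (2.1) gives
$$
\operatorname{artanh}B_{i+1}=\operatorname{artanh}(xB_i)+\operatorname{artanh}a_i\ge\min\{0,\operatorname{artanh}B_i\}+S_{i+1}-S_i .
$$
By induction, $\operatorname{artanh}B_j\ge S_j-\max_{i<j}S_i\ge1/\ell$. Now $B_j$ is the determinant of the contraction $(xI-H_j)(I-xH_j)^{-1}$, so it bounds the smallest singular value of that matrix from below. Therefore
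$$
\|(xI-H_j)^{-1}\|_2\le\frac1{(1-x)\tanh(1/\ell)}.
$$
For $x\ge1-d^2/4$ we use instead that the numerical range lies in $\operatorname{Re}z\le1-d^2/2$. Thus the resolvent of $H_j$, like that of $A$, is bounded on $[0,\infty)$ by $C_0=4/(d^2\tanh(1/\ell))$.

Both spectra lie inside $G=\{|z|\le2:\operatorname{dist}(z,[0,\infty))\ge1/(2C_0)\}$, and both resolvents are bounded by $2C_0$ on $\partial G$. The method is exact for polynomials $p$ of degree less than $j$, so Cauchy's formula gives $\mathrm{err}_j\le C(d)\max_G|f-p|$. Walsh's theorem completes the proof. ∎

## 3. Construction of the measure

The measure consists of clusters of six atoms. Each cluster has size about $\eta$ and straddles the real axis. The masses decrease so that the Arnoldi process resolves the clusters in turn.

Six steps are assigned to each cluster. At each of them, $\pi_j$ is locally close to a model polynomial with a real double zero. Each cluster also has six parameters, which we use to split the six double zeros by prescribed amounts.

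Since $\eta$ must not depend on $K$, clusters will eventually overlap. To keep their atoms apart, we let each atom move only along a line.

### 3.1. One cluster

We need two more facts about (2.1) [13, §§1.7, 2.2].

* Conjugation-invariant probability measures on six nonreal points of the circle correspond bijectively to $(a_0,\dots,a_4)\in(-1,1)^5$. The atoms are the simple zeros $\omega$ of $z\Phi_5+\Phi_5^*$, with masses $1/\sum_{m\le5}|\Phi_m(\omega)|^2\|\Phi_m\|^{-2}$. In particular, the correspondence is smooth in both directions.
* If $a_2=a_3=a_4=0$, the inner product on polynomials of degree at most $5$ is a positive multiple of that defined by $|dz|/|\Phi_2(z)|^2$ (Bernstein–Szegő).

Put $r=-1/2$ and take $(a_0,\dots,a_4)=(4/5,1/4,0,0,0)$. Call the atoms in the upper half-plane $\omega_1,\omega_2,\omega_3$, and their masses $w_1,w_2,w_3$. For small $u\in\mathbb R^5$, let $\nu(u)$ be the conjugation-invariant probability measure with upper atoms
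$$
\omega_1(1+u_1),\qquad\omega_2(1+\mathrm iu_2),\qquad\omega_3(1+\mathrm iu_3)
$$
of masses $w_1+u_4$, $w_2+u_5$ and $w_3-u_4-u_5$. The first atom moves radially and the other two tangentially.

Let $P_0,\dots,P_5$ be the monic orthogonal polynomials of $\nu(u)$ in the variable $\zeta$, and let $h_m(u)$ be their squared norms. Let $P_6$ be the monic polynomial vanishing at the six atoms. At $u=0$,
$$
P_m=\zeta^{m-2}(\zeta-r)^2\quad(2\le m\le5),\qquad P_6=\zeta^4(\zeta-r)^2+(1-r\zeta)^2. \tag{3.1}
$$

**Lemma 3.1.** *(a) The numbers $\operatorname{Im}\omega_l$ are distinct, and no atom moves along a horizontal line.*

*(b) The map $u\mapsto(P_2(r),P_3(r),P_4(r),P_5(r),P_4(0))$ has an invertible derivative at $u=0$.*

*Proof.* (a) If two upper atoms had the same imaginary part, or a tangent were horizontal, then $P_6$ would have a pair of zeros $\pm\omega$. By (3.1), this gives $(1-r\omega)(\omega+r)=\pm(1+r\omega)(\omega-r)$. Then $\omega^2=1$ or $\omega=0$, both impossible. The radial line is not horizontal because $\omega_1$ is not real.

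(b) Let a dot denote differentiation at $0$ along a vector $\dot u$ in the kernel. By the Bernstein–Szegő formula and residues, for $\deg p\le5$ the inner products $\langle p,1-r\zeta\rangle$ and $\langle p,(1-r\zeta)^2\rangle$ are fixed multiples of $p(r)$ and $p(0)$, respectively. So $\langle\dot P_m,q\rangle=0$ for the three pairs
$$
(m,q)=(3,\,1-r\zeta),\qquad(4,\,1-r\zeta),\qquad(4,\,(1-r\zeta)^2).
$$
Differentiate the orthogonality relation $\int P_m\bar q\,d\nu(u)=0$. For these pairs we find that $\int P_m\bar q\,d\nu(u)$ has zero derivative even when $P_m$ is frozen at its value (3.1). The same therefore holds for the integral of
$$
P_4(1-r\bar\zeta)^2-(P_4-rP_3)(1-r\bar\zeta)=r\zeta(\zeta-r)^2(1-r\bar\zeta)(1-|\zeta|^2).
$$
This function vanishes on the circle, so only the radial motion contributes to the derivative. We obtain
$$
-4rw_1\dot u_1\operatorname{Re}\big[(\omega_1-r)^3\big]=0 .
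$$
From $P_6(\omega_1)=0$ we have $\omega_1^2(\omega_1-r)=\pm\mathrm i\,\omega_1(\bar\omega_1-r)$. Hence $(\omega_1-r)^3=\pm\mathrm i|\omega_1-r|^2(1-r\bar\omega_1)$, whose real part is nonzero. So $\dot u_1=0$.

To first order the measure now stays on the circle, and (2.1) applies. For $m=2,3,4$ it gives
$$
\dot P_{m+1}(r)=r\dot P_m(r)+(1-r^2)^2\dot a_m,
$$
so $\dot a_2=\dot a_3=\dot a_4=0$. Also $\dot P_2=c(\zeta-r)$ for some real $c$. Therefore $\dot P_6=c[\zeta^4(\zeta-r)+\zeta(1-r\zeta)]$. Since the first atom does not move,
$$
0=\dot P_6(\omega_1)=c\,\frac{(1-r\omega_1)(\omega_1^2-1)}{\omega_1-r}.
$$
Thus $c=0$, so $\dot a_0=\dot a_1=0$. All five parameters are stationary, and hence $\dot u=0$. ∎

At $u=0$, the function
$$
\frac{P_6}{P_5}=\zeta+\zeta^{-3}\Big(\frac{\zeta+2}{2\zeta+1}\Big)^2
$$
has positive second derivative on $(0,\infty)$, because its last term is a product of positive, decreasing factors with positive second derivatives. It tends to infinity at both ends. Let $s_*>0$ be its minimum, attained at $\xi_*>0$.

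For small $v=(u,s)$ and $v'=(u',s')$ in $\mathbb R^6$, put
$$
T(v,v')=\frac{(s_*+s)\,h_5(u)}{h_1(u')},\qquad t=\frac{T(v,v')}{h_4(u)}>0 .
$$
Define model polynomials $F_m(\zeta;v,v')$ and real points $\xi_m$ as follows, with all $P_m$ taken at $u$.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $F_m$ | $P_2$ | $P_3$ | $P_4$ | $P_5-tP_4$ | $P_5$ | $P_6-(s_*+s)P_5$ |
| $\xi_m$ | $r$ | $r$ | $0$ | $r$ | $r$ | $\xi_*$ |

At $v=v'=0$, each $\xi_m$ is a zero of $F_m$ of multiplicity exactly two. For $m=5$ this uses $t>0>r$.

Fix $\beta>0$ smaller than each $\operatorname{Im}\omega_l$ and than the distances between these three numbers. Fix closed discs $\mathcal D_m$, centered at $\xi_m$ and of radius at most $\beta/4$, in which $F_m(\cdot\,;0,0)$ has no other zero. By Rouché's theorem, an analytic function $F$ close to $F_m(\cdot\,;0,0)$ on $\mathcal D_m$ has exactly two zeros $\zeta',\zeta''$ there. Put
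$$
\Delta(F)=(\zeta'-\zeta'')^2 .
$$
The power sums of these zeros are contour integrals over the concentric circle of half the radius. So $\Delta$ is Lipschitz for the uniform norm on $\mathcal D_m$, and it is smooth along smooth families. If $F$ is real on the real axis, then $\Delta(F)$ is real. It is then negative exactly when the zeros form a nonreal conjugate pair.

**Lemma 3.2.** *There is an invertible real $6\times6$ matrix $J$ such that*
$$
\big(\Delta(F_m(\cdot\,;v,v'))\big)_{m=2}^7=Jv+O(|v|^2+|v'|^2).
$$

*Proof.* Factor $F_m=((\zeta-\xi_m)^2+p(\zeta-\xi_m)+q)\widetilde F$, where $p=q=0$ at the origin. Then $\Delta=p^2-4q$, so its differential at the origin is $-8\,dF_m(\xi_m)/F_m''(\xi_m)$. Since $P_4(r)=0$ there, the six differentials $dF_m(\xi_m)$ are
$$
dP_2(r),\quad dP_3(r),\quad dP_4(0),\quad dP_5(r)-t\,dP_4(r),\quad dP_5(r),\quad dP_6(\xi_*)-s_*dP_5(\xi_*)-P_5(\xi_*)\,ds .
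$$
None involves $v'$. The first five involve only $u$ and are independent by Lemma 3.1(b). The last has a nonzero coefficient of $ds$. ∎

### 3.2. A chain of clusters

Fix a small $\delta_0>0$. We require that the preceding definitions make sense for $|v|,|v'|\le2\delta_0$, and that the atoms then move by less than $\beta/4$. Let $v_k=(u_k,s_k)$ satisfy $|v_k|\le\delta_0$ for $0\le k\le K$, with $v_K=0$ if $K$ is finite. Let $\eta>0$ be small. **From now on, the constants $c,C>0$ and those in $O(\cdot)$ are independent of $\eta$, $K$, the cluster indices and the $v_k$.**

Let $\alpha=(\sqrt5-1)/2$, and write $\{\cdot\}$ for the fractional part. Put
$$
x_k=(-1)^{k+1}(1+\{k\alpha\}),\qquad D_k=|x_{k+1}-x_k|\in[2,4].
$$
The *$k$th local coordinate* $\zeta$ is defined by $z=x_k+(-1)^k\eta\zeta$. In this coordinate, $x_{k+1}$ lies at $D_k/\eta$.

Let $Y_k$ be the set of six points whose $k$th local coordinates are the atoms of $\nu(u_k)$. Let $Z_k$ be the union of $Y_k$, the point $x_k$, and the images of the discs $\mathcal D_m$. Define
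$$
g_k(z)=\prod_{y\in Y_k}(z-y),\qquad \Omega_k=g_0\cdots g_{k-1}.
$$

**Lemma 3.3.** *If $j\ne k$, $y\in Y_j$ and $z\in Z_k$, then $|y-z|\ge c/|j-k|$. Moreover, for either sign and whenever the indices are in range,*
$$
\prod_{i=1}^{R}|g_{j\pm i}(y)|\ge c^R. \tag{3.2}
$$

*Proof.* We first show that $|y-z|\ge c|x_j-x_k|$. This is clear if $j-k$ is odd, so suppose it is even. If $y$ and $z$ come from the same one of the six model atoms, they lie on parallel nonhorizontal lines with horizontal offset $x_j-x_k$, and the claim follows. Otherwise their imaginary parts differ by at least $\beta\eta/2$, and
$$
|y-z|\ge\max\{\beta\eta/2,\ |x_j-x_k|-C\eta\}\ge c|x_j-x_k|.
$$

Next, $|x_j-x_k|\ge\operatorname{dist}((j-k)\alpha,\mathbb Z)$. The classical bound $\operatorname{dist}(i\alpha,\mathbb Z)\ge1/(3i)$ for $i\ge1$ now gives the first assertion.

It also shows that $0,\alpha,\dots,R\alpha$ are mutually at least $1/(3R)$ apart modulo $1$. So the $m$th smallest of the numbers $\operatorname{dist}(i\alpha,\mathbb Z)$, $1\le i\le R$, is at least $m/(6R)$. Their product is at least $R!/(6R)^R\ge(6e)^{-R}$, which gives (3.2). ∎

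Put $T_k=T(v_k,v_{k+1})$, $W_0=1$ and $W_{k+1}=\eta^9T_kD_k^3\,W_k$. If $y\in Y_k$ corresponds to an atom of $\nu(u_k)$ of mass $w$, define
$$
\mu(\{y\})=\frac{W_k\,w}{|\Omega_k(y)|^2}. \tag{3.3}
$$
This measure is invariant under conjugation. We normalize it only at the end, since scaling does not change the $\pi_j$.

The measure $\mu_k=|\Omega_k|^2\mu/W_k$ lives on $Y_k\cup Y_{k+1}\cup\cdots$. By (3.2),
$$
\mu_k(Y_l)\le(C\eta^9)^{l-k}\qquad(l\ge k). \tag{3.4}
$$
In particular, $\mu=\mu_0$ has total mass between $1$ and $2$.

### 3.3. The orthogonal polynomials near a cluster

Fix $k<K$ and use the $k$th local coordinate. Abbreviate $\nu=\nu(u_k)$, $T=T_k$ and $h_1'=h_1(u_{k+1})$. Take $P_i$ and $h_i$ at $u_k$, and $F_m$ at $(v_k,v_{k+1})$.

Write $\mu_k=\nu+\sigma+\sigma'$, where $\sigma$ is the part on $Y_{k+1}$. The mean $X$ of $\sigma$ is real, and $X=D_k/\eta+O(1)$. Since $|g_k|^2=D_k^{12}(1+O(\eta))$ on $Y_{k+1}$, the six atoms of $\sigma$ have masses comparable to $\eta^9$. They lie within $O(1)$ of $X$, and
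$$
\int d\sigma=TX^{-9}(1+O(\eta)),\qquad\int|\zeta-X|^2d\sigma=TX^{-9}(h_1'+O(\eta)). \tag{3.5}
$$
The measure $\sigma'$ has mass $O(\eta^{18})$ and lives in $|\zeta|\le C/\eta$. With $\tau=\sigma+\sigma'$, it follows that
$$
\|P_i\|_\tau=O(\eta^{9/2-i}). \tag{3.6}
$$

We first account for the later clusters. Let $R_m(\zeta)$ be the monic orthogonal polynomial of degree $m$ for $\mu_k$, and let $N_m=\|R_m\|_{\mu_k}$. Put $\kappa_m=1$ for $m\le5$ and $\kappa_6=\kappa_7=-X$.

**Lemma 3.4.** *(a) The coefficients of any polynomial $p(\zeta)$ of degree at most $6$ are $O(\|p\|_{\mu_k})$.*

*(b) For $2\le m\le7$, we have $N_m=O(|\kappa_m|\eta^{-1/2})$ and, coefficientwise,*
$$
R_m/\kappa_m=F_m+O(\eta^{1/2}).
$$

*Proof.* (a) Write $p=aP_6+p_0$ with $\deg p_0\le5$. The coefficients of $p_0$ are $O(\|p\|_\nu)$. Evaluation at an atom of $\sigma$ then gives $|a|\eta^{-6}\le C(\eta^{-9/2}+\eta^{-5})\|p\|_{\mu_k}$.

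(b) *The cases $m\le4$.* Minimality and (3.6) give $N_m^2\le h_m+O(\eta)$. Hence $\|R_m-P_m\|_\nu^2=\|R_m\|_\nu^2-h_m=O(\eta)$.

*The case $m=5$.* Comparison with $P_5$ gives $N_5=O(\eta^{-1/2})$. Write $R_5=P_5+\sum_{i\le4}\gamma_iP_i$. Orthogonality and (3.6) give
$$
\gamma_ih_i=-\langle R_5,P_i\rangle_\tau=O(\eta^{4-i}).
$$
Consequently $R_5\overline{P_4}=X^9(1+O(\eta))$ on the atoms of $\sigma$, while $\sigma'$ contributes $O(\eta^9)$ to $\langle R_5,P_4\rangle_\tau$. By (3.5), $\gamma_4=-T/h_4+O(\eta)=-t+O(\eta)$.

*The case $m=6$.* Comparison with $(\zeta-X)P_5$ gives $N_6=O(\eta^{-1})$. Write $R_6=P_6+\sum_{i\le5}\gamma_iP_i$. For $i\le4$, orthogonality and (3.6) give $\gamma_i=O(\eta^{-1/2})$. At an atom of $\sigma$ we have $|R_6|\le C\eta^{-9/2}N_6=O(\eta^{-11/2})$. Dividing there by $P_5$ gives $X+\gamma_5=O(\eta^{-1/2})$. Hence $R_6/(-X)=P_5+O(\eta^{1/2})$.

*The case $m=7$.* Comparison with $(\zeta-X)P_6$ gives $N_7=O(\eta^{-3/2})$. Write
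$$
R_7=(\zeta-X+a)P_6+\sum_{i\le5}\gamma_iP_i .
$$
From $\|R_7\|_\nu\le N_7$ we get $\gamma_i=O(\eta^{-3/2})$. On the atoms of $\sigma$, therefore,
$$
R_7/P_6=\zeta-X+a'+O(\eta^{1/2}),\qquad a'=a+\gamma_5/X .
$$
There we also have $|R_7|\le C\eta^{-9/2}N_7=O(\eta^{-6})$. So $a'=O(1)$ and $a=O(\eta^{-1/2})$.

For $i\le5$, test orthogonality against
$$
\varphi_i=P_i-\frac{P_i(X)}{P_6(X)}P_6 .
$$
This polynomial equals $P_i$ on the atoms of $\nu$. On the atoms of $\sigma$ it satisfies $\varphi_i/P_6=(i-6)X^{i-7}(\zeta-X+O(\eta))$. Also $|\langle R_7,\varphi_i\rangle_{\sigma'}|\le CN_7\eta^{9-i}=O(\eta^{5/2})$. Since $X$ is the mean of $\sigma$, the constant $a'$ drops out at leading order, and (3.5) gives
$$
\gamma_ih_i=-\langle R_7,\varphi_i\rangle_\tau=(6-i)\,TX^{i-4}\big(h_1'+O(\eta^{1/2})\big)+O(\eta^{5/2}).
$$
Thus $\gamma_i=O(1)$ for $i\le4$, and $\gamma_5/X=s_*+s_k+O(\eta^{1/2})$. Dividing $R_7$ by $-X$ gives the assertion. ∎

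We now account for the earlier clusters. For $2\le m\le7$, put
$$
\psi_{k,m}=\frac{\pi_{6k+m}}{((-1)^k\eta)^m\,\Omega_k}.
$$
As a function of $\zeta$, it is analytic on $\mathcal D_m$ by Lemma 3.3, and it is real on the real axis. Its zeros in $\mathcal D_m$ correspond to zeros of $\pi_{6k+m}$.

**Lemma 3.5.** *Uniformly on $\mathcal D_m$, we have $\psi_{k,m}/\kappa_m=F_m+O(\eta^{1/4})$.*

*Proof.* By partial fractions,
$$
\psi:=\psi_{k,m}=R(\zeta)+\sum_{j<k}\sum_{y\in Y_j}\frac{\gamma_y}{z-y},
$$
where $R$ is monic of degree $m$ in $\zeta$. Compare $\pi_{6k+m}$ with the monic polynomial $((-1)^k\eta)^m\Omega_k(z)R_m(\zeta)$. Minimality gives
$$
\sum_{j<k}\sum_{y\in Y_j}\frac{\mu(\{y\})\,|\Omega_k'(y)|^2}{W_k}\,|\gamma_y|^2+\|\psi\|_{\mu_k}^2\le N_m^2. \tag{3.7}
$$
For $y\in Y_j$ we have $|g_j'(y)|\ge c\eta^5$. With (3.2) and (3.3), this gives $\mu(\{y\})|\Omega_k'(y)|^2\ge c^{k-j}\eta^{10}W_j$. Since $W_k/W_j\le(C\eta^9)^{k-j}$, we obtain
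$$
|\gamma_y|\le N_m\,\eta^{-5}(C\eta^{9/2})^{k-j}. \tag{3.8}
$$

Move the linear Taylor polynomial at $x_k$ of each fraction into $R$. Because $m\ge2$, this gives $\psi=\widetilde R+\chi$, where $\widetilde R$ is still monic of degree $m$ in $\zeta$ and
$$
\chi(z)=(z-x_k)^2\sum_{j<k}\sum_{y\in Y_j}\frac{\gamma_y}{(x_k-y)^2(z-y)}.
$$
For $z\in Z_l$ with $l\ge k$, Lemma 3.3 and (3.8) give
$$
\begin{aligned}
|\chi(z)|&\le C|z-x_k|^2N_m\eta^{-5}\sum_{i\ge1}(C\eta^{9/2})^i\,i^2(i+l-k)\\
&\le C|z-x_k|^2N_m\eta^{-1/2}(1+l-k).
\end{aligned}
$$
So $\chi=O(\eta^{3/2}N_m)$ on $Z_k$. By (3.4), also $\|\chi\|_{\mu_k}=O(\eta^{3/2}N_m)$. Orthogonality of $R_m$ and (3.7) now yield
$$
\|\widetilde R-R_m\|_{\mu_k}^2=\|\widetilde R\|_{\mu_k}^2-N_m^2\le(N_m+\|\chi\|_{\mu_k})^2-N_m^2=O(\eta^{3/2}N_m^2).
$$
The polynomial $\widetilde R-R_m$ has degree at most $6$. By Lemma 3.4(a), $\psi=R_m+O(\eta^{3/4}N_m)$ on $\mathcal D_m$. Lemma 3.4(b) finishes the proof. ∎

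### 3.4. Choosing the parameters

*Proof of Theorem 2.2.* Let $\delta\le\delta_0$, and let $\mathbf v=(v_k)_{k<K}$ range over the product $\mathcal B$ of the balls $|v_k|\le\delta$. Put
$$
\Delta_k(\mathbf v)=\big(\Delta(\psi_{k,m}/\kappa_m)\big)_{m=2}^7\in\mathbb R^6 .
$$
By (3.4), the moments of $\mu$ are uniformly convergent series of continuous functions of $\mathbf v$. Hence each $\Delta_k$ is continuous in the product topology. Lemmas 3.2 and 3.5 give an absolute constant $C_1$ such that
$$
|v_k-J^{-1}\Delta_k(\mathbf v)|\le C_1(\delta^2+\eta^{1/4})\qquad(k<K).
$$

Fix $\delta$ with $C_1\delta\le1/3$. Then fix $\eta$, small enough for all the estimates above, with $C_1\eta^{1/4}\le\delta/3$. Define the targets
$$
d_k=\big(-(\varepsilon_{6k+m}/\eta)^2\big)_{m=2}^7,
$$
and fix $\varepsilon_0$ so small that $|J^{-1}d_k|\le\delta/3$ whenever all $\varepsilon_j\le\varepsilon_0$. None of these choices depends on $K$.

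The continuous map
$$
\mathbf v\longmapsto\big(v_k-J^{-1}(\Delta_k(\mathbf v)-d_k)\big)_{k<K}
$$
sends the compact convex set $\mathcal B$ into itself. It has a fixed point, by Brouwer's theorem if $K<\infty$ and by the Schauder–Tychonoff theorem if $K=\infty$.

At the fixed point, $\Delta_k=d_k$ for every $k<K$. Thus $\pi_{6k+m}$ has a conjugate pair of zeros at distance $\varepsilon_{6k+m}$ from each other and within $O(\eta)$ of $x_k$. The indices $6k+m$ run through $2,\dots,6K+1$, which proves part 1.

All atoms satisfy $|\operatorname{Re}y|\le2+2\eta$ and $\frac34\beta\eta\le|\operatorname{Im}y|\le2\eta$, so we may take $\eta_0=\beta\eta/2$. Finally, normalize $\mu$. With $\eta$ fixed, Lemma 3.3 and (3.3) bound the distances and masses in the first $\lceil j/6\rceil$ clusters from below, by a positive number depending only on $j$. This proves part 2. ∎

## 4. Discussion

### 4.1. Past work

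The closest positive results concern Hermitian matrices. Amsel et al. [3] proved near-optimality, with a delay, for rational functions with real poles outside the spectral interval. Schweitzer [16] proved it for Stieltjes functions and the square root of positive definite matrices. Chen and Persson [8] found the best factor for that class, which in the Euclidean norm is $\frac12(\kappa(A)^{1/2}+\kappa(A)^{-1/2})$. Their lower bound concerns one step and is finite for fixed $\kappa(A)$. For the square root, the matrices of Theorem 2.1 have $\kappa(A)\le3$, and the ratio is unbounded even for the best step.

Convergence results for non-Hermitian matrices typically assume that $f$ is analytic on the numerical range [4]; see also [1] for the square root. Our example shows that, even for normal matrices, analyticity near the spectrum is not a sufficient substitute.

Duintjer Tebbens and Meurant [10] showed that all Ritz values can be prescribed independently of the eigenvalues. This readily produces poor Arnoldi iterates. However, it gives no uniform control of the norm or the nonnormality of $A$, and so no uniform convergence rate for $\mathrm{opt}_k$. Among normal matrices, the cyclic shift started from $e_1$ keeps all its Ritz values at $0$ until the last step. Its eigenvalues, though, fill the unit circle as $n$ grows. The point of Theorem 2.2 is that one set $E_0$, with connected complement and disjoint from the cut, serves for all $n$.

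For a compactly supported measure on the real line, a fixed point off the support has a neighborhood free of zeros for infinitely many degrees [2, 9]. Like (1.1), this concerns one point at a time. Our construction exploits the length of the cut, along which the troublesome zeros can move.

Failure at every index has a precedent in the counterexamples of Lubinsky [11] and Buslaev [6] to the Baker–Gammel–Wills conjecture for Padé approximants. We do not use their constructions. Discrete measures with rapidly decreasing masses are a standard source of examples for orthogonal polynomials [14], and we have borrowed that idea.

### 4.2. Other functions

A Stieltjes function whose measure has a density bounded below by a positive constant on an interval has a jump in our sense. Indeed, its imaginary part is, up to a constant factor, a Poisson integral of that measure. The function $\operatorname{sign}(\operatorname{Im}z)$ also has a jump. Replacing $A$ by the complex normal matrix $-\mathrm iA$ therefore gives the same divergence for the matrix sign function and for the spectral projector onto a half-plane. The theorem says nothing about entire functions such as the exponential.

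### 4.3. Limitations

The parameters come from a fixed point argument, and we have not computed an admissible value of $\eta$. The proof requires extremely close pairs of Ritz values. We do not claim that the divergence survives rounding errors or a random choice of $b$. Theorem 2.3 gives geometric convergence along a subsequence, not a comparison with $\mathrm{opt}_k$. We do not know whether it extends to complex unitary matrices.

## 5. Conclusion

The overall near-optimality of FOM does not extend to the square root, the inverse square root or the logarithm. It fails already for real normal matrices with spectrum in a fixed compact set away from the branch cut, and no number of extra steps fixed independently of the dimension repairs it. A guarantee for these functions needs more than normality and separation of the spectrum from the cut.

## References

1. J. H. Adler, X. Hu, W. Pan, and Z. Xue, *Error estimates for the Arnoldi approximation of a matrix square root*, arXiv:2506.22615.
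2. A. Ambroladze, *On exceptional sets of asymptotic relations for general orthogonal polynomials*, J. Approx. Theory, 82 (1995), pp. 257–273.
3. N. Amsel, T. Chen, A. Greenbaum, C. Musco, and C. Musco, *Nearly optimal approximation of matrix functions by the Lanczos method*, NeurIPS 2024, arXiv:2303.03358.
4. B. Beckermann and L. Reichel, *Error estimates and evaluation of matrix functions via the Faber transform*, SIAM J. Numer. Anal., 47 (2009), pp. 3849–3883.
5. K. Bergermann, M. Fasi, S. Gaudreault, X. Liu, K. Lund, S. Pozza, and M. Schweitzer, *Computing the action of matrix functions*, arXiv:2612.30958.
6. V. I. Buslaev, *On the Baker–Gammel–Wills conjecture in the theory of Padé approximants*, Sb. Math., 193 (2002), pp. 811–823.
7. T. Chen and G. Meurant, *Near-optimal convergence of the full orthogonalization method*, arXiv:2403.07259.
8. T. Chen and D. Persson, *Optimal near-optimality bounds for the Lanczos method for matrix functions*, arXiv:2608.07160.
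9. S. A. Denisov and B. Simon, *Zeros of orthogonal polynomials on the real line*, arXiv:math/0209329.
10. J. Duintjer Tebbens and G. Meurant, *Any Ritz value behavior is possible for Arnoldi and for GMRES*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 958–978.
11. D. S. Lubinsky, *Rogers–Ramanujan and the Baker–Gammel–Wills (Padé) conjecture*, Ann. of Math., 157 (2003), pp. 847–889.
12. Y. Saad, *Analysis of some Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal., 29 (1992), pp. 209–228.
13. B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, AMS, 2005.
14. H. Stahl and V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, 1992.
15. J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., AMS, 1969.
16. M. Schweitzer, *Near instance optimality of the Lanczos method for Stieltjes and related matrix functions*, SIAM J. Matrix Anal. Appl., 46 (2025), arXiv:2503.04427.
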